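# Averaging Methods for Splitting Schemes and Zeros of the Extended Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which averages can be used in Passty's scheme and in the barycentric-proximal method, with steps in $\ell^2\setminus\ell^1$. An averaging method is a sequence of probability measures on the time axis of the scheme. Under the local boundedness hypothesis of Moudafi and Théra, the averages converge weakly to a zero for every solvable problem if and only if the Fourier transforms of these measures tend to zero off the origin. If only the extended sum is assumed maximal monotone, this condition no longer suffices. We then characterize the methods for which, whatever the steps, the averages of bounded iterates cluster only at zeros. In finite dimension the Fourier condition must survive slow modulation. In general Hilbert spaces, with disjoint domains allowed, the measures must also neglect asymptotically thin sets of times.

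*Mathematics Subject Classification.* 47H05, 47H25, 47J25.

*Key words and phrases.* Maximal monotone operators, extended sum, splitting methods, nonlinear ergodic theorems, summability.

## 1. Introduction and preliminaries

Many variational problems ask for a zero of a sum of two maximal monotone operators $A$ and $B$ whose resolvents are available separately. Two basic algorithms are the scheme of Passty [14] and the barycentric-proximal method of Lehdili and Lemaire [12]. Both use positive steps with
$$\sum\lambda_n=+\infty,\qquad \sum\lambda_n^2<+\infty. \tag{1}$$
Their iterates $x_n$ may rotate forever, so one studies the averages $\sum_{k\le n}\lambda_kx_k/\sum_{k\le n}\lambda_k$.

Moudafi and Théra [13, Theorem 2] proved two statements about these averages when the extended sum of $A$ and $B$ is maximal monotone and has a zero. Every weak cluster point is a zero. If the enlargement $A^\varepsilon$ is locally bounded on the set of zeros, the averages converge weakly. We ask how far the choice of average can be relaxed in each statement.

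Later ergodic theorems, such as those of Lassonde and Nagesseur [11] and Bianchi [4], keep the weights $\lambda_k$. For nonexpansive maps, Baillon's theorem [1] was extended to strongly regular, that is, asymptotically translation invariant, methods by Brézis and Browder [6], Bruck [7] and Reich [15]. For unitary groups, Blum and Eisenberg [5] showed that a much weaker condition on Fourier transforms is necessary and sufficient. We know of no earlier version of their criterion for general nonlinear monotone operators.

Put $t_n=\lambda_1+\dots+\lambda_n$ and $t_0=0$. Let $x(t)=x_n$ on $(t_{n-1},t_n]$, and $x(t)=x_0$ for $t\le0$. An *averaging method* is a sequence of Borel probability measures $\nu_j$ on $[0,\infty)$. It produces the averages
$$z_j=\int x(t)\,d\nu_j(t).$$
The classical choice is the uniform measure on $[0,t_j]$. Call a Borel set $E$ *thin* if the Lebesgue measure of $E\cap[t,t+1]$ tends to $0$ as $t\to\infty$. Three conditions will appear.

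- **(C1)** $\hat\nu_j(\omega):=\int e^{i\omega t}\,d\nu_j(t)\to0$ for every real $\omega\ne0$.
- **(C2)** $\int e^{i\omega t}g(t)\,d\nu_j(t)\to0$ for every real $\omega\neq0$ and every bounded $C^1$ function $g:[0,\infty)\to\mathbb C$ with $g'(t)\to0$.
- **(C3)** $\nu_j(E)\to0$ for every thin set $E$.

Theorem 3 shows that, for each fixed step sequence, the convergence statement of [13] holds exactly for the methods satisfying (C1). Theorem 5 treats the statement on cluster points, for bounded iterates and all step sequences at once. The exact condition is (C2) in finite dimension, and (C2) together with (C3) in general. The three criteria are different, and none of them forces strong regularity (Corollary 7).

In [13] it is also assumed that $\operatorname{Dom}A\cap\operatorname{Dom}B\ne\emptyset$, which we do not impose. Adding this assumption does not change the first two criteria (see Remark 6). Our proof that (C3) is necessary uses disjoint domains.

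Throughout, $X$ is a real Hilbert space, $J^A_\lambda=(I+\lambda A)^{-1}$, $N_D$ is the normal cone operator of $D$, and $C$ denotes various constants. The enlargement of $A$ is
$$A^\varepsilon x=\{a:\ \langle a'-a,x'-x\rangle\ge-\varepsilon\ \text{ whenever } a'\in Ax'\}.$$
We use the following standard facts [2, Chapters 21 and 25]. A monotone operator $A$ is maximal if and only if $I+A$ is onto (Minty). In that case $\overline{\operatorname{Dom}A}$ is convex, and $A$ is locally bounded at every interior point and at no boundary point of its domain. If $A,B$ are maximal monotone and
$$\operatorname{int}(\operatorname{Dom}A)\cap\operatorname{Dom}B\neq\emptyset, \tag{2}$$
then $A+B$ is maximal monotone (Rockafellar).

## 2. Generalized Sums, Splitting Methods and Averages

The *extended sum* [16] of two maximal monotone operators is
$$Mx=(A+_eB)x=\bigcap_{\varepsilon>0}\overline{A^\varepsilon x+B^\varepsilon x}.$$
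By convexity, the weak and norm closures agree here. The operator $M$ contains $A+B$ and is monotone [9]. Hence it equals any maximal monotone operator that it contains.

We call $(A,B)$ *admissible* if $M$ is maximal monotone and $S=M^{-1}(0)\ne\emptyset$. We call it *qualified* if (2) holds as well, in which case $M=A+B$.

The local boundedness hypothesis of [13] implies (2). Indeed, testing $a\in A^\varepsilon x$ against $(J_\lambda^Ax,(x-J^A_\lambda x)/\lambda)$ shows that $J^A_\lambda x\to x$ as $\lambda\to0$. Thus $S\subset\overline{\operatorname{Dom}A}\cap\overline{\operatorname{Dom}B}$, and a point of $S$ near which $A\subset A^\varepsilon$ is bounded is interior to $\operatorname{Dom}A$.

The two schemes are
$$x_n=J^A_{\lambda_n}J^B_{\lambda_n}x_{n-1}, \tag{3}$$
$$x_n=\tfrac12\big(J^A_{2\lambda_n}x_{n-1}+J^B_{2\lambda_n}x_{n-1}\big). \tag{4}$$
The factor $2$ in (4) amounts to rescaling both operators, which affects neither our hypotheses nor $S$. Both schemes have the form
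$$x_n=x_{n-1}-\lambda_n(a_n+b_n),\qquad a_n\in Au_n,\quad b_n\in Bv_n,$$
where $u_n,v_n$ are the outputs of the resolvents. The points $u_n,v_n,x_{n-1}$ lie within $r_n:=\lambda_n(\|a_n\|+\|b_n\|)$ of $x_n$. Expanding squares, and using convexity for (4), gives for every $q\in X$
$$\|x_n-q\|^2+2\lambda_n\big(\langle a_n,u_n-q\rangle+\langle b_n,v_n-q\rangle\big)+\tfrac12r_n^2\le\|x_{n-1}-q\|^2. \tag{5}$$

Condition (C2) implies (C1), and (C1) implies
$$\sup_s\nu_j([s,s+1])\to0, \tag{6}$$
because $\int e^{-(t-s)^2/2}d\nu_j(t)\le\int|\hat\nu_j(\omega)|e^{-\omega^2/2}d\omega$. In particular, the mass of $\nu_j$ escapes to infinity.

*For the rest of this section, assume that $(A,B)$ is admissible, that $\{x_n\}$ is bounded, that (C1) holds and, after a translation, that $0\in S$.*

As in [13], for $a\in A^\varepsilon q$ and $b\in B^\varepsilon q$, inequality (5) gives
$$\|x_n-q\|^2-\|x_{n-1}-q\|^2+\tfrac14r_n^2\le2\lambda_n\langle a+b,q-x_n\rangle+4\varepsilon\lambda_n+4(\|a\|+\|b\|)^2\lambda_n^2.$$
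If $w\in Mq$, we may take $\varepsilon$ and $\|a+b-w\|$ arbitrarily small. Hence, for each fixed $w\in Mq$,
$$\|x_n-q\|^2-\|x_{n-1}-q\|^2+\tfrac14r_n^2\le2\lambda_n\big(\langle w,q-x_n\rangle+o(1)\big). \tag{7}$$

We identify every sequence with its step function, as we did for $x$. Summing (7) with $q=w=0$ and applying the Cauchy–Schwarz inequality shows that $\int_t^{t+1}r\to0$.

Fix a smooth probability density $\phi$ supported in $[0,1]$. For $0<h\le1$ put $\phi_h=h^{-1}\phi(\cdot/h)$ and
$$f^h(t)=\int f(t+m)\phi_h(m)\,dm.$$
Let $y$ and $\rho$ be the results of this smoothing applied to the piecewise affine interpolants of $x_n$ and $\frac12\|x_n\|^2$ at the nodes $t_n$, extended as constants for $t\le0$. For fixed $h$, these functions and their first two derivatives are bounded. For $t\geq0$ we have $\dot y=-a^h-b^h$. Moreover $y-x^h$ and $\rho-\frac12(\|x\|^2)^h$ are $O(r^h)$, so they tend to $0$.

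In the spirit of Bénilan's integral solutions [3], call a bounded $C^1$ pair $(\xi,\varrho):\mathbb R\to X\times\mathbb R$ a *subsolution* if
$$\dot\varrho-\langle\dot\xi,q\rangle\le\langle w,q-\xi\rangle\quad\text{on }\mathbb R,\text{ whenever }w\in Mq. \tag{8}$$
Translates and convex combinations of subsolutions are subsolutions. By (7), the pair $(y,\rho)$ satisfies each of the inequalities (8) up to an error tending to $0$ at $+\infty$.

Convergence of pairs will mean pointwise convergence, weak in the first component. Because second derivatives are bounded, it entails the same convergence of first derivatives. Thus every limit of translates $(y,\rho)(t+\cdot)$, $t\to+\infty$, is a subsolution. So is every subsequential limit $(\eta,\bar\rho)$ of the functions
$$m\mapsto\int(y,\rho)(t+m)\,d\nu_j(t).$$
We call such an $(\eta,\bar\rho)$ a *limit pair*. By a diagonal argument, every subsequence of $\{\nu_j\}$ has a further subsequence defining a limit pair.

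Subsolutions have three properties.

- **(P1)** For $p\in S$, the function $\varrho-\langle\xi,p\rangle$ is nonincreasing. This is (8) with $(q,w)=(p,0)$.
- **(P2)** The function $\varrho-\frac12\|\xi\|^2$ is nonincreasing. At a given time, Minty's theorem provides $w\in Mq$ with $q+w=\xi-\dot\xi$. Then (8) gives $\dot\varrho-\langle\dot\xi,\xi\rangle\le-\|q-\xi\|^2$.
- **(P3)** If the mean $\bar p=\lim_{L\to\infty}L^{-1}\int_0^L\xi$ exists, then $\bar p\in S$. Averaging (8) gives $\langle w,q-\bar p\rangle\ge0$, and $M$ is maximal.

## 3. The Main Results

We shall prove that limit pairs are constant. The first lemma takes the place of the spectral theorem.

**Lemma 1.** *Let $\eta:\mathbb R\to X$ be bounded and continuous, and let $\Gamma:\mathbb R\to\mathbb R$ be even and continuous. Assume that, for all finite families of reals $\alpha_i,m_i$,*
$$\Big\|\sum_i\alpha_i\eta(m_i)\Big\|^2\le\sum_{i,k}\alpha_i\alpha_k\Gamma(m_i-m_k). \tag{9}$$
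*Then $\eta$ has a mean $\bar p$, and there is a finite positive measure $\sigma$ on $\mathbb R\setminus\{0\}$ such that, for every finite signed measure $\mu$,*
$$\Big\|\int(\eta-\bar p)\,d\mu\Big\|^2\le\int|\hat\mu|^2\,d\sigma. \tag{10}$$

*Proof.* By Bochner's theorem, $\Gamma=\hat\sigma_0$ for a finite positive measure $\sigma_0$. Hence $\|\int\eta\,d\mu\|^2\le\int|\hat\mu|^2d\sigma_0$ for finitely supported $\mu$, and by approximation for all $\mu$. The uniform measures $\upsilon_L$ on $[0,L]$ satisfy $\hat\upsilon_L\to1_{\{0\}}$ in $L^2(\sigma_0)$. Therefore $\int\eta\,d\upsilon_L$ converges in norm to some $\bar p$. Apply the inequality to $\mu-\mu(\mathbb R)\upsilon_L$ and let $L\to\infty$. ∎

The second lemma removes the smoothing.

**Lemma 2.** *Under the assumptions of Section 2, suppose that for every $h$ all limit pairs are constant. Suppose also that (2) holds, or that $\dim X<\infty$, or that (C3) holds. Then every weak cluster point $z$ of $\{z_j\}$ lies in $S$.*

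*Proof.* Call a bounded Borel function $g$ *regular* if
$$\lim_{h\to0}\ \limsup_j\iint|g(t)-g(t+m)|\,\phi_h(m)\,dm\,d\nu_j(t)=0.$$
The regular functions form a uniformly closed algebra.

Let $q\in\operatorname{Dom}M$ and $g=\|x-q\|^2$. By (7),
$$g(t+m)\le g(t)+C_qm+o(1)\qquad(t\to\infty)$$
uniformly in $m\in[0,1]$. In particular $g(t)\le g^h(t-h)+C_qh+o(1)$. Since limit pairs are constant, $\int(g^h(t-h)-g^h(t))\,d\nu_j\to0$. Hence $\limsup_j\int(g-g^h)\,d\nu_j\le C_qh$. For $0\le m\le h$, the negative part of $g(t)-g(t+m)$ is at most $C_qh+o(1)$. So the upper limit in the definition is at most $3C_qh$, and $g$ is regular.

Let $V$ be the closed linear span of $\operatorname{Dom}M$. Since $0\in\operatorname{Dom}M$, it follows that $\langle x,e\rangle$ is regular for every $e\in V$. For each $h$, extract a limit pair from the subsequence defining $z$. Its first component is a constant $p_h$, and $p_h\in S$ by (P3). Regularity gives $\langle z-p_h,e\rangle\to0$ as $h\to0$, for all $e\in V$. As $S\subset V$ is weakly closed, it remains to prove that $z\in V$.

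Let $e\perp V$. By maximality, $Re\in M0$ for every real $R$. So (7) gives, for $R>0$,
$$2R\lambda_n|\langle e,x_n\rangle|\le\|x_{n-1}\|^2-\|x_n\|^2+o(\lambda_n).$$
Summing and letting $R\to\infty$, we obtain $\int_t^{t+1}|\langle e,x\rangle|\to0$.

If (C3) holds, then $\langle e,z\rangle=0$, because the sets $\{|\langle e,x\rangle|>\delta\}$ are thin. Thus $z\in V$.

If $\dim X<\infty$, let $\{e_i\}$ be an orthonormal basis of $V$. The function $d=\operatorname{dist}(x,V)^2=\|x\|^2-\sum\langle x,e_i\rangle^2$ is regular, and $d^h\to0$ for every $h$. Hence $\int d\,d\nu_j\to0$ and $z\in V$.

If (2) holds, take $q$ in that intersection and any $v\in\operatorname{Dom}B$. For small $\theta>0$, the point $q+\theta(v-q)$ lies in $\overline{\operatorname{Dom}B}\cap\operatorname{int}\operatorname{Dom}A\subset V$. Hence $\operatorname{Dom}B\subset V$ and $\operatorname{dist}(x_n,V)\le r_n$. Since $0\in A0+B0$, the inequality preceding (7), with $q=0$, $a+b=0$ and $\varepsilon=0$, gives $\sum r_n^2<\infty$. Thus $z\in V$. ∎

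**Theorem 3.** *Fix one of the schemes (3), (4), steps satisfying (1), and an averaging method. The following are equivalent.*

1. *Condition (C1) holds.*
2. *For every qualified pair on any Hilbert space and every $x_0$, the averages $z_j$ converge weakly to a point of $S$.*

*The limit is then the same for all methods satisfying (C1).*

For averages $\sum_kw_{jk}x_k$ with nonnegative weights of sum $1$, the criterion reads $\sum_kw_{jk}e^{i\omega t_k}\to0$ for all $\omega\ne0$.

*Proof.* Assume statement 2 and take $B=0$, $x_0=1$. For $A=I$ on $\mathbb R$, the function $x$ is positive and nonincreasing, so the mass of $\nu_j$ escapes to infinity. For $A=-i\omega$ on $\mathbb C=\mathbb R^2$, step $n$ multiplies the iterate by a nonzero factor $e^{i\omega\lambda_n}(1+O(\lambda_n^2))$. Hence $e^{-i\omega t}x(t)$ has a nonzero limit, and (C1) follows.

Now assume (C1), and let $(A,B)$ be qualified, with $0\in S$.

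*Step 1: summability.* Let $p\in S$, and choose $c\in Ap$ with $-c\in Bp$. Put
$$\alpha_n=\langle a_n-c,u_n-p\rangle+\langle b_n+c,v_n-p\rangle\ge0.$$
From (5) and $\|u_n-v_n\|\le2r_n$ we get
$$\|x_n-p\|^2+2\lambda_n\alpha_n+\tfrac14r_n^2\le\|x_{n-1}-p\|^2+16\|c\|^2\lambda_n^2.$$
So $\|x_n-p\|$ converges, the sequences $x_n,u_n,v_n$ are bounded, and $\sum\lambda_n(\alpha_n+r_n)<\infty$.

Take $q$ in the intersection (2), and a closed ball of radius $\delta$ about $q$, inside $\operatorname{Dom}A$, on which $A$ is bounded. Monotonicity against the points of this ball gives $\langle a_n,u_n-q\rangle\ge\delta\|a_n\|-C$. Also $\langle b_n,v_n-q\rangle\ge-C$. Summing (5) shows that $\sup_{t\ge0}\int_t^{t+1}\|a\|<\infty$. Thus, for fixed $h$, both $a^h$ and $b^h=-\dot y-a^h$ are bounded.

*Step 2: correlations almost increase.* For $s,t>0$, monotonicity of $A$ and $B$ gives
$$\langle a(s)-c,u(t)-p\rangle+\langle b(s)+c,v(t)-p\rangle+(s\leftrightarrow t)\le\alpha(s)+\alpha(t),$$
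where $(s\leftrightarrow t)$ stands for the same two terms with $s,t$ exchanged. Smooth in both variables, and replace $u^h,v^h$ by $y$, from which they differ by at most $2r^h$. This yields
$$-\langle\dot y(s),y(t)-p\rangle-\langle\dot y(t),y(s)-p\rangle\le e(s)+e(t),$$
where $e=\alpha^h+Cr^h$ is integrable on $(0,\infty)$. With $\epsilon(t)=\int_t^\infty e$, we obtain for $m\ge0$
$$\langle y(s)-p,y(t)-p\rangle\le\langle y(s+m)-p,y(t+m)-p\rangle+\epsilon(s)+\epsilon(t). \tag{11}$$
Taking $\epsilon$ to be a large constant on $(-\infty,0]$ makes this valid for all real $s,t$. Inequalities of this kind are familiar for almost nonexpansive curves [8].

*Step 3: limit pairs are constant.* Let $(\eta,\bar\rho)$ be a limit pair, and let $j$ run through its subsequence. Since $\|x_n\|$ converges, $\bar\rho$ is constant. By (11) with $p=0$, the limit $\Gamma(l)=\lim_{t\to\infty}\langle y(t),y(t+l)\rangle$ exists. It is even and Lipschitz. Jensen's inequality and weak lower semicontinuity of the norm give (9). Lemma 1 provides $\bar p$ and $\sigma$, and $\bar p\in S$ by (P3).

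Now take $p=\bar p$ in (11), integrate in $s$ against $\nu_j$, and pass to the limit:
$$\langle\eta(0)-\bar p,y(t)-\bar p\rangle\le\langle\eta(m)-\bar p,y(t+m)-\bar p\rangle+\epsilon(t)\qquad(m\ge0).$$
Choose $m=L-t$ for $t\le L$, and integrate in $t$ against a fixed $\nu_j$. By (10),
$$\Big\langle\eta(0)-\bar p,\int y\,d\nu_j-\bar p\Big\rangle\le\|y(L)-\bar p\|\,\|\hat\nu_j\|_{L^2(\sigma)}+\int\epsilon\,d\nu_j+C\nu_j((L,\infty)).$$
Let $L\to\infty$ and then $j\to\infty$. By (C1) and dominated convergence, $\|\eta(0)-\bar p\|^2\le0$. The same argument for the translates of $\nu_j$ gives $\eta\equiv\bar p$.

*Step 4: convergence.* By Lemma 2, all weak cluster points of $\{z_j\}$ lie in $S$. We conclude by Opial's argument. Let $p,p'$ be two cluster points, possibly for different methods. By Step 1, $\langle x_n,p-p'\rangle$ converges. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, so $p=p'$. ∎

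Without (2) the iterates have much more freedom. In the next lemma, the size of the step selects the vector field that the scheme follows.

**Lemma 4.** *Let $Y$ be a Hilbert space, $D$ its closed ball of radius $2$ about $0$, and $G$ a maximal monotone operator with $\operatorname{Dom}G\subset D$. Let $T(t)$, $t\ge0$, be continuous affine monotone maps of $Y$, piecewise continuous in $t$ for the uniform norm on $D$. Assume that*
$$\liminf_{t\to\infty}\ \inf_{z\in D}\langle T(t)z-w,z-q\rangle\ge0\quad\text{whenever }w\in Gq. \tag{12}$$
*Let $\dot\zeta=-T(t)\zeta$ with $\|\zeta\|\le1$, and let $0<\delta<\frac12$. For either scheme there are maximal monotone $A,B$ on $Y\times\mathbb R$ and nonincreasing steps satisfying (1) such that:*

- $A+_eB=G\times N_{\{0\}}$;
- *the iterates from $(\zeta(0),0)$ are bounded, and the $Y$-component of $x(t)$ stays within $\delta$ of $\zeta(t)$.*

*Proof.* Take a locally finite partition $0=s_1<s_2<\cdots$ of $[0,\infty)$. On $[s_k,s_{k+1})$ replace $T(t)$ by $T_k=T(s_k+)+\gamma_kI$, where $0<\gamma_k\to0$. We can arrange that the change, measured uniformly on $D$, has integral less than $\delta/2$. By monotonicity, $\zeta$ then moves by less than $\delta/2$, and (12) persists.

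*The operators.* Let $\tau_0=e^{-2}$ and $\kappa(\tau)=1/(\tau\log(1/\tau))$ on $(0,\tau_0]$. Then $\kappa'<0$ and
$$\kappa(0+)=\infty,\qquad \lim_{\tau\to0}\tau\kappa(\tau)=0,\qquad\int_0^{\tau_0}\sqrt{-\kappa'}=\infty.$$
We use levels $\tau_0=\tau_1^+>\tau_1^->\tau_2^+>\cdots$, where each $\tau_k^-<\tau_k^+/2$ will be chosen below. On $[\tau_k^-,\tau_k^+]$ put $F_\tau=T_k$. Below $\tau_k^-$ put
$$F_\tau=(1-\vartheta)T_k+\vartheta T_{k+1},\qquad\vartheta=c_k\int_\tau^{\tau_k^-}\sqrt{-\kappa'},$$
until $\vartheta$ reaches $1$. This defines $\tau_{k+1}^+$. Here $c_k>0$ is so small that
$$c_k^2\sup_{z\in D}\|T_{k+1}z-T_kz\|^2\le4\min(\gamma_k,\gamma_{k+1}).$$
This inequality makes the derivative of $(z,\tau)\mapsto(F_\tau z,-\kappa(\tau))$ a nonnegative quadratic form. So this map is monotone on $D\times(0,\tau_0]$.

Let $A$ be its sum with the normal cone operator of $D\times(-\infty,\tau_0]$. Then $I+A$ is onto: one solves first for $\tau$, whose equation does not involve $z$, and then for $z$. So $A$ is maximal monotone. Let $B=N_{Y\times\{0\}}$.

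*The extended sum.* Let $w\in Gq$ and $\varepsilon>0$. For large $K$,
$$\langle F_\tau z-w,z-q\rangle-\tau\kappa(\tau)+K\tau\ge-\varepsilon\quad\text{on }D\times(0,\tau_0].$$
For small $\tau$ this follows from (12), and for the remaining $\tau$ from the choice of $K$. Hence $(w,-K)\in A^\varepsilon(q,0)$. Since $B(q,0)=\{0\}\times\mathbb R$, the extended sum contains the maximal monotone operator $G\times N_{\{0\}}$, and so equals it.

*The steps.* Suppose that the iterates are known up to time $s_k$, and that $F_\tau$ is defined for $\tau\ge\tau_k^+$. Provisionally put $F_\tau=T_k$ for all smaller $\tau$, and make $n$ steps of size $\lambda=(s_{k+1}-s_k)/n$.

In either scheme, the last coordinates $\tau',\tau$ of two consecutive outputs of the resolvent of $A$ satisfy $\tau\le\tau'/2+2\lambda\kappa(\tau)$. If $8\lambda\kappa(\tau_k^+)\le\tau_k^+$, this gives $\tau\le\max(\tau_k^+,\frac23\tau')$. So $\tau\le\tau_k^+$ after a number of steps bounded independently of $n$. These first steps move $z$ by $O(\lambda)$. Each later step has the form $z\mapsto z-\lambda T_kz+O(\lambda^2)$, as long as $z$ stays away from the boundary of $D$.

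Therefore, as $n\to\infty$, the $Y$-components converge uniformly on $[s_k,s_{k+1}]$ to the solution of $\dot z=-T_kz$ from the current point. The distance from this solution to the modified $\zeta$ does not increase. Choose $n$ so large that the new error is less than $2^{-k-1}\delta$, that $\lambda$ is below all earlier steps, and that $n\lambda^2<2^{-k}$. Finally choose $\tau_k^-$ below the finitely many positive values of $\tau$ used so far, so that the computed iterates are those of the final operator. All iterates lie in $D\times[0,\tau_0]$. ∎

Fix one of the two schemes. Call an averaging method *reliable in $X$* if all weak cluster points of $\{z_j\}$ lie in $S$, for every admissible pair on $X$, all steps satisfying (1), and every bounded sequence of iterates.

**Theorem 5.**

1. *A method is reliable in all finite-dimensional spaces if and only if it satisfies (C2).*
2. *A method is reliable in all Hilbert spaces if and only if it satisfies (C2) and (C3).*

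*If (C2) fails, there is a counterexample in $\mathbb R^3$. If only (C3) fails, there is one in $\ell^2$. In both cases the zero is unique and the steps, which depend on the method, are nonincreasing.*

*Proof.* We begin with sufficiency. By Lemma 2, it is enough to show that under (C2) every limit pair $(\eta,\bar\rho)$ is constant.

*Step 1: a local form of (C2).* Put
$$k_{L,\omega}(m)=L^{-1}e^{i\omega m}1_{[0,L]}(m),\qquad\Delta_L(\omega)=\limsup_j\|k_{L,\omega}*\nu_j\|_{L^1}\le1.$$
We claim that $\Delta_L(\omega)\to0$ as $L\to\infty$, for every $\omega\neq0$.

Otherwise $\Delta_{L_l}(\omega)>\delta>0$ for some $L_l\to\infty$. Put $R_0=0$. Using (6), choose successively $j_l>j_{l-1}$ and $R_l>R_{l-1}+2L_l$ such that $\|k_{L_l,\omega}*\nu_{j_l}\|_1>\delta$ and such that $\nu_{j_l}$ has mass less than $\delta/4$ outside $(R_{l-1}+L_l,R_l-L_l)$. There is then a continuous $\psi_l$, supported in $(R_{l-1}+L_l,R_l)$, with
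$$|\psi_l|\le1,\qquad\Big|\int\psi_l\cdot(k_{L_l,\omega}*\nu_{j_l})\Big|>\frac{3\delta}4.$$
The function $g_l(t)=L_l^{-1}\int_t^{t+L_l}\psi_l(s)e^{i\omega s}ds$ is supported in $(R_{l-1},R_l)$, with $|g_l|\le1$ and $|g_l'|\le2/L_l$. For $g=\sum g_l$ we get $|\int e^{-i\omega t}g\,d\nu_{j_l}|>\delta/2$, contrary to (C2).

*Step 2: a measure on subsolutions.* Let $\theta_m$ denote translation by $m$, and let $\Omega$ be the closure of the set of translates of $(y,\rho)$. These are uniformly bounded and Lipschitz, with values in a separable space. Hence $\Omega$ is compact and metrizable, and translations act continuously on it.

Along a subsequence of the one defining $(\eta,\bar\rho)$, the images of $\nu_j$ under $t\mapsto\theta_t(y,\rho)$ converge to a probability measure $\pi$. It is carried by the compact invariant set $\Omega_\infty$ of limit points as $t\to+\infty$, which consists of subsolutions. Its barycenter is $(\eta,\bar\rho)$. For continuous $\Phi$ on $\Omega$, the definition of $\Delta_L$ gives
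$$\Big|\iint k_{L,\omega}(m)\,\Phi(\theta_m\gamma)\,dm\,d\pi(\gamma)\Big|\le\Delta_L(\omega)\sup|\Phi|. \tag{13}$$
This bounds the total variation of a measure on $\Omega$, so it holds for all bounded Borel $\Phi$.

Let $\Lambda$ be a bounded Borel function on $\Omega_\infty$ that is continuous and nonincreasing along each orbit. We claim that *$\Lambda$ is constant along $\pi$-almost every orbit.* The Stieltjes integral
$$\Phi_\omega(\gamma)=\int_{\mathbb R} e^{i\omega m}\,d_m\Lambda(\theta_m\gamma)$$
is a bounded Borel function of $\gamma$, and $\Phi_\omega\circ\theta_m=e^{-i\omega m}\Phi_\omega$. By (13) and Step 1, $\int\Phi_\omega\,d\pi=0$ for $\omega\ne0$. Letting $\omega\to0$ gives $\int\Phi_0\,d\pi=0$. Since $-\Phi_0$ is the total decrease of $\Lambda$ along the orbit, the claim follows.

*Step 3: stationarity.* By (P1), and by (P2) applied to the midpoint of a subsolution and its translate, the claim applies to
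$$\varrho(0)\qquad\text{and}\qquad\tfrac12\big(\varrho(0)+\varrho(l)\big)-\tfrac18\|\xi(0)+\xi(l)\|^2\quad(l\in\mathbb Q).$$
So for $\pi$-almost every $(\xi,\varrho)$, the function $\varrho$ is constant and $\langle\xi(m),\xi(m+l)\rangle$ does not depend on $m$, for any real $l$. Hence $\bar\rho$ is constant. By Jensen's inequality, (9) holds with $\Gamma(l)=\int\langle\xi(0),\xi(l)\rangle\,d\pi$.

Lemma 1 and (P3) provide $\bar p\in S$ and $\sigma$. The claim, applied to $\varrho(0)-\langle\xi(0),\bar p\rangle$, shows that $\bar\rho-\langle\eta,\bar p\rangle$ is constant. Combined with (P2) for $(\eta,\bar\rho)$, this shows that $\|\eta-\bar p\|$ is nondecreasing on $\mathbb R$.

*Step 4: $\eta$ is constant.* By dominated convergence and Fubini's theorem,
$$\frac1L\int_0^L\|\eta-\bar p\|^2=\lim_j\int\langle y(s)-\bar p,Z_j(s)\rangle\,ds,\qquad Z_j(s)=\frac1L\int_{[s-L,s]}\big(\eta(s-t)-\bar p\big)\,d\nu_j(t).$$
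The function $n_j(s)=\nu_j([s-L,s])/L$ has integral $1$ and dominates $|k_{L,\omega}*\nu_j|$. By (10),
$$\|Z_j(s)\|^2\le n_j(s)\int|k_{L,\omega}*\nu_j(s)|\,d\sigma(\omega).$$
The Cauchy–Schwarz inequality and Fatou's lemma now give
$$\frac1L\int_0^L\|\eta-\bar p\|^2\le C\Big(\int\Delta_L\,d\sigma\Big)^{1/2}\longrightarrow0\qquad(L\to\infty).$$
As $\|\eta-\bar p\|$ is nondecreasing, $\eta\equiv\bar p$. This proves sufficiency in both statements.

*Step 5: necessity of (C2).* If (C2) fails, there are $\omega$ and $g$ as in (C2), with $|g|\le1$, and $\delta\in(0,\frac12)$ such that $|\int e^{i\omega t}g\,d\nu_j|\ge2\delta$ infinitely often. Apply Lemma 4 with
$$Y=\mathbb C,\qquad \zeta=e^{i\omega t}g,\qquad T(t)z=-i\omega z-e^{i\omega t}g'(t),\qquad G=-i\omega+N_D.$$
The infimum in (12) is at least $-4|g'(t)|$. The only zero of the extended sum is the origin, but the averages have a cluster point of norm at least $\delta$.

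*Step 6: necessity of (C3).* Suppose that (C2) holds and that $\limsup\nu_j(E)>c>0$ for a thin set $E$. By (6) and inner regularity, there are compact sets $E_l\subset E\cap[l,\infty)$ and indices $j_l\to\infty$ with $\nu_{j_l}(E_l)>c$. Their union $E'$ is closed and thin. Choose an open set $O\supset E'$ with $O\setminus E'$ of finite measure, so that $O$ is thin. Choose a smooth $\beta$ with values in $[0,\pi/2]$, equal to $\pi/2$ on $E'$ and to $0$ off $O$.

Take $\epsilon_k\in(0,1]$ with $\epsilon_k\to0$ and $|O\cap[k,k+1]|\le\epsilon_k^2$, and put $\epsilon(t)=\epsilon_k$ on $[k,k+1)$. In $Y=\ell^2$, fix a unit vector $e_0$ and a smooth curve $d(t)$ of unit vectors orthogonal to $e_0$, tending weakly to $0$. Define
$$e=(\cos\beta)\,d+(\sin\beta)\,e_0,\qquad Qz=\epsilon^{-1}\big(z-\langle z,d\rangle d\big),$$
$$\chi=\langle Qe,e\rangle=\epsilon^{-1}\sin^2\beta,\qquad f=\chi e-Qe-\dot e,$$
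$$T(t)z=Qz+\langle z,e\rangle f-\langle z,f\rangle e+\epsilon\,(z-e).$$
These maps are monotone. For $z\in D$ and $w\in Y$,
$$\langle T(t)z-w,z\rangle\ge-\tfrac14\epsilon\|w\|^2-2|\langle w,d\rangle|-2\epsilon.$$
So (12) holds with $G=N_{\{0\}}$.

Since $f\perp e$, the curve $\zeta=\psi e$ solves $\dot\zeta=-T(t)\zeta$ when
$$\dot\psi=-\chi\psi+\epsilon(1-\psi),\qquad\psi(0)=1.$$
We have $0<\psi\le1$ and $\int_k^{k+1}\chi\le\epsilon_k$, whence $\psi(k+1)\ge \exp(-2\epsilon_k)(\psi(k)+\epsilon_k)$. Because $\exp(2s)\le1+8s$ on $[0,1]$, induction gives $\psi(k)\ge1/8$. Thus $\psi\ge\exp(-2)/8>1/60$ everywhere.

Consequently $\langle\zeta,e_0\rangle$ is nonnegative, and exceeds $1/60$ on $E'$. Lemma 4 with $\delta=c/120$ gives averages $z_{j_l}$ whose $e_0$-coordinate is at least $c/120$, although the only zero is the origin. ∎

**Remark 6.** *The counterexample of Step 5 can be lifted to $\mathbb R^4$ so that the two domains meet, as required in [13].*

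For a maximal monotone operator $U$ with bounded domain, define
$$\hat U(sx,s)=\{s(a,-\langle a,x\rangle):a\in Ux\}\qquad(s>0),$$
and let $\hat U(0,0)$ be the polar cone of $\operatorname{Dom}U\times\{1\}$. The monotonicity pairing of two graph points with $s,s'>0$ equals $ss'\langle a-a',x-x'\rangle$. Pairings with the apex are nonnegative. So $\hat U$ is monotone.

To see that it is maximal, fix $v$ and put $x=J_1^U(v/s)$. Then $(I+\hat U)(sx,s)$ contains $(v,\,s(1+\|x\|^2)-\langle v,x\rangle)$. The last coordinate is continuous in $s$ and tends to $+\infty$ as $s\to\infty$. By monotonicity of $U$, it tends to $-\sup_{\operatorname{Dom}U}\langle v,\cdot\rangle$ as $s\to0$. The polar cone supplies the remaining values, so $I+\hat U$ is onto.

In Step 5 there is $K>0$ with $\langle a,x\rangle\ge-K$ on the graph of $A$. Let $R$ be the subdifferential of the function of $(x,s)$ equal to $-Ks$ for $s\le1$ and to $+\infty$ otherwise. Put $A'=\hat A+R$ and $B'=N_{\mathbb C\times\{0\}\times\mathbb R}$. These operators and $\hat M+R$ are maximal monotone, and $0\in\operatorname{Dom}A'\cap\operatorname{Dom}B'$.

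If $a\in A^\varepsilon x$ and $0<s\le1$, the same pairings show that
$$s(a,-\langle a,x\rangle)+R(sx,s)\subset(A')^\varepsilon(sx,s).$$
At the apex, $\hat M(0)=\hat A(0)+B'(0)$. Hence $A'+_eB'$ contains $\hat M+R$, and so equals it. Its only zero is $(0,1)$. Finally, $(a,0)\in A'(x,1)$ whenever $a\in Ax$. So the iterates from $(x_0,1)$ are $(x_n,1)$, and their averages fail as before.

**Corollary 7.** *For either scheme and steps satisfying (1):*

- *If $\nu_j$ has a density whose total variation on $\mathbb R$ tends to $0$, then (C1)–(C3) hold. This includes the averages of [13].*
- *For nonincreasing steps, the means $\frac1n\sum_{k\le n}x_k$ converge weakly to a zero for every qualified pair and every $x_0$ if and only if $n\lambda_n\to\infty$. Thus they work for $\lambda_n=n^{-\gamma}$, $\frac12<\gamma<1$, and fail for $\lambda_n=1/n$.*
- *For nonintegral $c>0$, the sampled means $\frac1j\sum_{k\le j}x(k^c)$ converge weakly to a zero for every qualified pair. They are reliable in all finite-dimensional spaces if and only if $c<1$. For no $c$ are they reliable in all Hilbert spaces.*
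- *The method with density proportional to $1+\cos(\lfloor t\rfloor^2)$ on $[0,j]$ is reliable in all Hilbert spaces, although it is not asymptotically translation invariant.*

*Proof.* For the first item, (C2) follows by integration by parts. For (C3), bound the density on each unit interval by its integral plus its variation there.

The arithmetic means correspond to the density $1/(n\lambda_k)$ on $(t_{k-1},t_k]$, $k\le n$, whose variation is $2/(n\lambda_n)$. Conversely, if $n\lambda_n\le C$ infinitely often, then for those $n$ the measure $\nu_{2n}$ puts mass $\frac12$ on an interval of length at most $C$. This contradicts (6).

For the sampled means, (C1) is the uniform distribution of $\alpha k^c$ modulo $1$ for all $\alpha\neq0$ [10, Chapter 1]. Condition (C3) fails because countable sets are thin. If $c>1$, the gaps tend to infinity, so some $g$ as in (C2) satisfies $g(k^c)=e^{-ik^c}$, and (C2) fails. If $c<1$, the gaps tend to $0$. On Lipschitz functions the method is then asymptotic to the density $t^{1/c-1}/(cj)$ on $[0,j^c]$, and the first item gives (C2).

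For the last item, Weyl's theorem gives $L^{-1}\sum_{k=N}^{N+L}e^{i(\pm k^2+\omega k)}\to0$ uniformly in $N$ [10, Chapter 1]. Freezing $g$ on blocks of length $L$ yields (C2). The density is $O(1/j)$, which yields (C3). Invariance fails because $\cos((k+1)^2)-\cos(k^2)$ has mean square $1$. ∎

## References

[1] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," C. R. Acad. Sci. Paris, **280**, 1975, p. 1511–1514.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] Ph. Bénilan, "Solutions intégrales d'équations d'évolution dans un espace de Banach," C. R. Acad. Sci. Paris, **274**, 1972, p. 47–50.

[4] P. Bianchi, "Ergodic convergence of a stochastic proximal point algorithm," SIAM J. Optim., **26**, 2016; arXiv:1504.05400.

[5] J. Blum and B. Eisenberg, "Generalized summing sequences and the mean ergodic theorem," Proc. Amer. Math. Soc., **42**, 1974, p. 423–429.

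[6] H. Brézis and F. E. Browder, "Remarks on nonlinear ergodic theory," Adv. Math., **25**, 1977, p. 165–177.

[7] R. E. Bruck, "On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set," Israel J. Math., **29**, 1978, p. 1–16.

[8] B. Djafari Rouhani, "Asymptotic behaviour of quasi-autonomous dissipative systems in Hilbert spaces," J. Math. Anal. Appl., **147**, 1990, p. 465–476.

[9] Y. García, M. Lassonde and J. P. Revalski, "Extended sums and extended compositions of monotone operators," J. Convex Anal., **13**, 2006, p. 721–738.

[10] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

[11] M. Lassonde and L. Nagesseur, "Extended forward-backward algorithm," J. Math. Anal. Appl., **403**, 2013; arXiv:1212.0523.

[12] N. Lehdili and B. Lemaire, "The barycentric proximal method," Comm. Appl. Nonlinear Anal., **6**, 1999, p. 29–47.

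[13] A. Moudafi and M. Théra, "Ergodic convergence to a zero of the extended sum," Rapport de recherche 2000-15, LACO, Université de Limoges, 2000.

[14] G. B. Passty, "Ergodic convergence to a zero of the sum of monotone operators in Hilbert space," J. Math. Anal. Appl., **72**, 1979, p. 383–390.

[15] S. Reich, "Almost convergence and nonlinear ergodic theorems," J. Approx. Theory, **24**, 1978, p. 269–272.

[16] J. P. Revalski and M. Théra, "Enlargements and sums of monotone operators," Nonlinear Anal., **48**, 2002, p. 505–519.
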